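# Local Composite Quantile Regression Smoothing: Cross-validation Rates without Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately least squares leave-one-out cross-validation selects the two smoothing parameters of the local linear composite quantile regression estimator with categorical and $p$ continuous covariates. The errors have a smooth, positive, symmetric density and need no moments. We assume a smooth model, the Epanechnikov kernel, a trimmed criterion, a nondegenerate interior optimum, and a fine search grid of parameters of the optimal order. For $p\le3$, the relative error has exact order $\min\{1,\sigma_nn^{-p/(2(p+4))}\}$ in probability, where $\sigma_n^2$ is the sample second moment of the errors. Hence the rate stated by Huang and Lin holds in these dimensions if and only if the variance is finite. For $p\ge4$, the same two-sided bound holds up to an additive term $n^{-2/(p+4)+\eta}$, for any small $\eta>0$. For $p\ge5$, an example shows that the exponent $2/(p+4)$ cannot be improved. We also obtain limit laws for regularly varying tails of index below $\min\{2,1+4/p\}$.

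**Keywords:** Local Composite Quantile Regression, Mixed Data, Cross-validation, Heavy Tails.

**JEL Classifications:** C14; C21.

## 1 Introduction

Economic data often combine continuous and categorical covariates with heavy-tailed responses. The local composite quantile regression (CQR) smoother of Kai, Li, and Zou (2010) suits such responses because its score is bounded. Huang and Lin (2018) extend it to the model
$$Y_i=g(X_i)+\sigma(X_i)\varepsilon_i,\qquad X_i=(X_i^c,X_i^d),\quad i=1,\dots,n,\tag{1}$$
where $X_i^c\in\mathbb R^p$ and $X_i^d$ is categorical. They select a bandwidth $h$ and a categorical smoothing parameter $\lambda$ by least squares cross-validation. For errors of unit variance, their Theorem 3 states that both approach benchmark values $(h_0,\lambda_0)$ at the relative rate $n^{-p/(2(p+4))}$.

Rates of this kind were found for linear smoothers by Härdle, Hall, and Marron (1988), and with mixed data by Racine and Li (2004) and Li and Racine (2004). For quantile smoothers with mixed data, Chen, Li, Li, and Li (2019) and Li, Li, and Li (2021) establish first-order optimality of cross-validation. Leung (2005) observes that outliers disturb least squares cross-validation even when the smoother is robust, and studies a robust criterion. These results do not say how accurate the least squares selector is when the variance is infinite.

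In this paper, we remove the moment condition and prove matching upper and lower bounds. Under the assumptions of Section 2, for $p\le3$,
$$|\hat h/h_0-1|+|\hat\lambda/\lambda_0-1|\asymp_p\min\{1,\sigma_nn^{-p/(2(p+4))}\}.\tag{2}$$
Here $\asymp_p$ means that the ratio of the two sides and its reciprocal are both $O_p(1)$. The tails may be arbitrarily heavy and need not vary regularly. The bound yields necessary and sufficient tail conditions for the rate of Huang and Lin and for every slower polynomial rate. For $p\ge4$, (2) holds after adding $n^{-2/(p+4)+\eta}$ to both sides.

Huang and Lin replace the estimator by its linear term before analyzing the criterion. We work with the actual leave-one-out estimator. This requires a new argument even with finite variance, since the usual bound on the omitted remainder is too large to locate the minimum at the stated rate. In exchange, we assume more smoothness than they do, fix the kernel, trim the boundary, and search over a fine grid.

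Section 2 gives the estimator and assumptions. Section 3 presents the results on cross-validation, Section 4 gives examples, and Section 5 concludes. Lemmas and proofs are in the appendices.

## 2 Local CQR Smoothing with Mixed Data

Fix $q\ge1$. Let $\tau_k=k/(q+1)$, $c_k=F_\varepsilon^{-1}(\tau_k)$ and $\rho_\tau(y)=y(\tau-1\{y<0\})$. Let $d_{ix}$ count the components in which $X_i^d$ and $x^d$ differ. The estimator is $\hat g(x)=q^{-1}\sum_k\hat a_k$, where $(\hat a_1,\dots,\hat a_q,\hat\beta)$ minimizes
$$\sum_{i=1}^n\sum_{k=1}^q\rho_{\tau_k}\big(Y_i-a_k-\beta^T(X_i^c-x^c)\big)\,W\Big(\frac{X_i^c-x^c}{h}\Big)\lambda^{d_{ix}}.\tag{3}$$
Ties are broken lexicographically, and $\hat g(x)=0$ if there is no first minimizer. Let $f$ be the density of $X$. Let $m(x)=1\{x^c\in\mathcal D\}$, where $\mathcal D$ is compact with positive volume. Write $m_i=m(X_i)$ and $v_i=\sigma(X_i)\varepsilon_i$.

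**Assumption 1.** The pairs $(X_i,\varepsilon_i)$ are i.i.d., $\varepsilon_i$ is independent of $X_i$, and $X_i^d$ takes finitely many values. In every category, $g,\sigma,f$ are $C^4$ in $x^c$ on a neighborhood of $\mathcal D$, on which $\sigma,f>0$.

**Assumption 2.** The error density $f_\varepsilon$ is symmetric, positive and $C^3$ on $\mathbb R$.

**Assumption 3.** $W(u)=\prod_{j=1}^p\frac34(1-u_j^2)_+$.

Put
$$b=n^{-1/(p+4)},\quad h=bs_1,\quad\lambda=b^2s_2,\quad s=(s_1,s_2),\quad\omega_{s_1}(u)=s_1^{-p}W(u/s_1).$$
The function $\psi(y)=q^{-1}\sum_k(\tau_k-1\{y<c_k\})/f_\varepsilon(c_k)$ is bounded, and is odd apart from its jump points. Define
$$B_1(x)=\frac{\operatorname{tr}\nabla^2g(x)}{10},\qquad V(x)=\frac{\sigma^2(x)E\psi^2(\varepsilon)}{f(x)},$$
$$B_2(x)=\frac{\sigma(x)}{f(x)}\sum_{\tilde x}f(\tilde x)\,E\psi\Big(\frac{g(\tilde x)-g(x)+\sigma(\tilde x)\varepsilon}{\sigma(x)}\Big).$$
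The sum runs over the $\tilde x=(x^c,\tilde x^d)$ that differ from $x$ in one categorical component. Let $B(x,s)=B_1(x)s_1^2+B_2(x)s_2$, $A_{jk}=E[mB_jB_k]$ and $A_0=(3/5)^pE[mV]$. The benchmark criterion is $b^4M(s)$, where
$$M(s)=A_{11}s_1^4+2A_{12}s_1^2s_2+A_{22}s_2^2+A_0s_1^{-p}.$$

**Assumption 4.** $A_{12}<0$ and $A_{12}^2<A_{11}A_{22}$.

Then $M$ is strongly convex in $(s_1^2,s_2)$. Its minimizer $s^0$ is given by
$$(s_1^0)^{p+4}=\frac{pA_0}{4(A_{11}-A_{12}^2/A_{22})},\qquad s_2^0=-\frac{A_{12}}{A_{22}}(s_1^0)^2>0.$$
Set $h_0=bs_1^0$, $\lambda_0=b^2s_2^0$ and $t=s-s^0$.

**Assumption 5.** $\mathcal S\subset(0,\infty)\times[0,\infty)$ is a compact rectangle with $s^0$ in its interior. The nonrandom grid $\mathcal S_n\subset\mathcal S$ has polynomially many points and comes within $1/n$ of every point of $\mathcal S$.

**Remark 1.** No moment is assumed, so $g$ is the conditional center of symmetry. Assumption 4 makes the benchmark nondegenerate, with $\lambda_0>0$. Our $B_2$ differs from the categorical bias in Theorem 2 of Huang and Lin. They linearize in $g(\tilde x)-g(x)$, but this difference does not shrink with $n$.

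For a bounded, compactly supported function $\omega$, define
$$\Lambda_{ij}[\omega]=b^2\frac{\sigma(X_i)}{f(X_i)}\,\omega\Big(\frac{X_j^c-X_i^c}{b}\Big)1\{X_j^d=X_i^d\}\,\psi\Big(\frac{v_j}{\sigma(X_i)}\Big),$$
$$L_i(s)=B(X_i,s)+\sum_{j\ne i}\Lambda_{ij}[\omega_{s_1}].\tag{4}$$
Let $\hat g_{-i}$ be the estimator computed without observation $i$.

**Proposition 1.** *Under Assumptions 1 to 5, for every $\epsilon>0$,*
$$\max_{s\in\mathcal S_n}\max_{i:m_i=1}\big|b^{-2}\{\hat g_{-i}(X_i)-g(X_i)\}-L_i(s)\big|=O_p(n^\epsilon b).$$

*Proof.* See Appendix B. □

This is a Bahadur representation of the familiar kind; see Chaudhuri (1991) and Guerre and Sabbah (2012). It does not suffice for (2), because $M$ varies by only $b^p$ over distances $b^{p/2}$ from $s^0$.

## 3 Cross-validation without Moment Conditions

Let $\hat s$ be any minimizer over $\mathcal S_n$ of
$$CV(s)=n^{-1}\sum_im_i\{Y_i-\hat g_{-i}(X_i)\}^2.$$
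Put $\hat h=b\hat s_1$, $\hat\lambda=b^2\hat s_2$ and $D_n=|\hat h/h_0-1|+|\hat\lambda/\lambda_0-1|$. Define
$$\sigma_n^2=n^{-1}\sum_im_iv_i^2,\qquad r_n=\sigma_nn^{-p/(2(p+4))},\qquad\alpha_p=\frac{p+4}{p+2}.$$
Let $e_n=0$ if $p\le3$. If $p\ge4$, let $e_n=n^{-2/(p+4)+\eta}$ for any fixed $\eta\in(0,2/(p+4))$. Put $r_*=b^{p/2}+e_n$.

**Proposition 2.** *Under Assumptions 1 to 5, there is a random vector $\Xi_n$ with $|\Xi_n|\asymp_p1$ such that, uniformly in $s\in\mathcal S_n$,*
$$\frac{CV(s)-CV(s^0)}{b^4}=M(s)-M(s^0)-2r_n\Xi_n^Tt+O_p(1)r_n|t|^{9/8}+o_p(1)(r_n+r_*)(r_*+|t|).$$

*Proof.* See Appendix B. □

**Theorem 1.** *Under Assumptions 1 to 5,*
$$D_n+e_n\asymp_p\min\{1,r_n\}+e_n.$$

*Proof.* See Appendix B. □

**Corollary 1.** *Under Assumptions 1 to 5:*

*(i) For $p\le3$, $D_n=O_p(n^{-p/(2(p+4))})$ if and only if $E\varepsilon^2<\infty$. This rate is then exact.*

*(ii) For $\alpha_p<\alpha<\min\{2,1+4/p\}$, $D_n=O_p(n^{1/\alpha-1/\alpha_p})$ if and only if $\sup_{y>0}y^\alpha P(|\varepsilon|>y)<\infty$.*

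*(iii) $D_n\to_p0$ if and only if $y^{\alpha_p}P(|\varepsilon|>y)\to0$ as $y\to\infty$.*

*Proof.* See Appendix B. □

The limit laws use series of the type introduced by LePage, Woodroofe, and Zinn (1981). Let $\Gamma_i$ be the arrival times of a unit Poisson process, and let $\varsigma_i$ be i.i.d. fair signs. Let $\mathbb G$ be a continuous centered Gaussian process with covariance $\int\omega_{s_1}\omega_{s_1'}$. Take these three objects and $(X_i)$ to be independent. For $0<\alpha<2$, define
$$\Upsilon_j=\sum_{i\ge1}\varsigma_i\Gamma_i^{-1/\alpha}(m\sigma B_j)(X_i)\quad(j=1,2),\qquad\Upsilon_3=\sum_{i\ge1}\Gamma_i^{-2/\alpha}(m\sigma^2V)(X_i),$$
$$\mathbb U(s)=\Upsilon_1s_1^2+\Upsilon_2s_2+\Upsilon_3^{1/2}\mathbb G(s_1).$$
The derivative of $\mathbb G$ is understood in mean square.

**Theorem 2.** *Let Assumptions 1 to 5 hold, and let $P(|\varepsilon|>y)$ vary regularly with index $-\alpha\in(-2,0)$. Choose $a_n$ with $nP(|\varepsilon|>a_n)\to1$, and put $\kappa_n=a_nn^{-1/\alpha_p}$.*

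*(i) If $\kappa_n\to0$ and $\alpha<1+4/p$, then*
$$\kappa_n^{-1}(\hat s-s^0)\xrightarrow{d}2\{\nabla^2M(s^0)\}^{-1}\nabla\mathbb U(s^0).$$

*(ii) If $\kappa_n\to\kappa\in(0,\infty]$, then $\hat s$ converges in distribution to the almost surely unique minimizer of $M/\kappa-2\mathbb U$ on $\mathcal S$.*

*Proof.* See Appendix B. □

**Proposition 3.** *For every $p\ge5$, there is a model with standard normal errors satisfying Assumptions 1 to 4 such that, under Assumption 5, $P(|\hat s-s^0|>n^{-2/(p+4)})\to1$.*

*Proof.* See Appendix B. □

**Remark 2.** For $p\le3$ and finite variance, Theorem 1 gives both rates of Huang and Lin, including $\hat\lambda-\lambda_0=O_p(n^{-1/2})$. Proposition 3 shows that these two rates cannot both hold in general for $p\ge5$ in our setting. For $p=4$ and finite variance, our bound exceeds their stated rate by the factor $n^\eta$, which we have not removed.

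**Remark 3.** The rate $r_n$ can be read from the data. Proposition 1 and the triangle inequality give $|CV(\hat s)^{1/2}-\sigma_n|\to_p0$. Thus $\sigma_n$ may be replaced by $CV(\hat s)^{1/2}$ in Theorem 1.

## 4 Examples

Take $p=1$ and Student errors with $\alpha$ degrees of freedom. Under our assumptions, Theorems 1 and 2 give the following orders.

| Degrees of freedom | Exact order of $D_n$ | Limit law |
|---|---|---|
| $\alpha>2$ | $n^{-1/10}$ | not treated here |
| $\alpha=2$ | $n^{-1/10}(\log n)^{1/2}$ | not treated here |
| $5/3<\alpha<2$ | $n^{1/\alpha-3/5}$ | Theorem 2(i) |
| $\alpha=5/3$ | $1$ | Theorem 2(ii), $\kappa<\infty$ |
| $\alpha<5/3$ | $1$ | Theorem 2(ii), $\kappa=\infty$ |

The last row includes Cauchy errors. There the limiting criterion is linear in $s_2$ with a symmetric coefficient. In the limit, $\hat s_2$ therefore falls at either end of its search interval with probability $1/2$, although Proposition 1 still holds for the estimator. All error laws in the simulations of Huang and Lin have finite variance, so those experiments do not reach the last four rows.

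## 5 Conclusions

For smooth symmetric errors, the sample second moment governs the accuracy of least squares cross-validation for the local CQR smoother. In our setting this description is exact in order for $p\le3$, and exact above $n^{-2/(p+4)+\eta}$ for $p\ge4$. We leave other kernels, untrimmed criteria and unrestricted searches open.

## References

Chaudhuri, P. (1991): "Nonparametric estimates of regression quantiles and their local Bahadur representation," *Annals of Statistics*, 19, 760–777.

Chen, X., D. Li, Q. Li, and Z. Li (2019): "Nonparametric estimation of conditional quantile functions in the presence of irrelevant covariates," *Journal of Econometrics*, 212, 433–450.

Erdős, P. (1945): "On a lemma of Littlewood and Offord," *Bulletin of the American Mathematical Society*, 51, 898–902.

Guerre, E., and C. Sabbah (2012): "Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function," *Econometric Theory*, 28, 87–129.

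Härdle, W., P. Hall, and J. S. Marron (1988): "How far are automatically chosen regression smoothing parameters from their optimum?" *Journal of the American Statistical Association*, 83, 86–95.

Huang, X., and Z. Lin (2018): "Local composite quantile regression smoothing: Flexible data structure and cross-validation," working paper, March 5. A later version appeared in *Econometric Theory* (2021). Our comparisons refer to the working paper.

Kai, B., R. Li, and H. Zou (2010): "Local composite quantile regression smoothing: An efficient and safe alternative to local polynomial regression," *Journal of the Royal Statistical Society B*, 72, 49–69.

Kim, J., and D. Pollard (1990): "Cube root asymptotics," *Annals of Statistics*, 18, 191–219.

Koenker, R., and G. Bassett (1978): "Regression quantiles," *Econometrica*, 46, 33–50.

Last, G., and M. Penrose (2017): *Lectures on the Poisson Process*. Cambridge University Press.

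LePage, R., M. Woodroofe, and J. Zinn (1981): "Convergence to a stable distribution via order statistics," *Annals of Probability*, 9, 624–632.

Leung, D. H.-Y. (2005): "Cross-validation in nonparametric regression with outliers," *Annals of Statistics*, 33, 2291–2310.

Li, D., Q. Li, and Z. Li (2021): "Nonparametric quantile regression estimation with mixed discrete and continuous data," *Journal of Business & Economic Statistics*, 39, 741–756.

Li, Q., and J. Racine (2004): "Cross-validated local linear nonparametric regression," *Statistica Sinica*, 14, 485–512.

Mineka, J. (1973): "A criterion for tail events for sums of independent random variables," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 25, 163–170.

Portnoy, S. (2012): "Nearly root-n approximation for regression quantile processes," *Annals of Statistics*, 40, 1714–1736.

Racine, J., and Q. Li (2004): "Nonparametric estimation of regression functions with both categorical and continuous data," *Journal of Econometrics*, 119, 99–130.

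## Appendix A Lemmas

Assumptions 1 to 5 hold throughout, $n$ is large, and $\ell=\log n$. Note that $nb^p=b^{-4}$. Bounds are uniform in $s,s'\in\mathcal S$ and in $x$ with $m(x)=1$. We use three conventions.

- An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.
- $F\prec F'$ means that $|F|\le n^\epsilon F'$ w.o.p. for every $\epsilon>0$.
- $O_L(a)$ denotes a function whose size and Lipschitz constant in $s$ are both $O(a)$.

In Lemmas 1, 2, 4 and 5, the sample is a Poisson process whose intensity $\nu$ is $n$ times the law of $(X_1,v_1)$. It has exactly $n$ points with probability at least $cn^{-1/2}$. Statements holding w.o.p. therefore transfer to the original sample.

We use the Mecke formula (Last and Penrose, 2017, Chapter 4). It says that the expected sum of a function over $j$ distinct points of the process equals the $\nu^{\otimes j}$-integral of its expectation, with the remaining points replaced by a copy of the process.

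Fix $x$. For a point $z=(\tilde x,v)$, let $d$ count its categorical disagreements with $x$, and put
$$u=(\tilde x^c-x^c)/b,\qquad K=W(u/s_1)(b^2s_2)^d,\qquad\zeta_k=(\mathbf e_k^T,u^T)^T\in\mathbb R^{q+p},$$
$$y_k=g(\tilde x)+v-g(x)-\sigma(x)c_k-b\nabla g(x)^Tu.$$
Here $\mathbf e_k$ is a unit vector. For $d=0$ and $K>0$,
$$y_k=v-\sigma(x)c_k+O(b^2).\tag{5}$$
Substitute $a_k=g(x)+\sigma(x)c_k+b^2\theta_k$ and $\beta=\nabla g(x)+b(\theta_{q+1},\dots,\theta_{q+p})^T$. Then (3) becomes $G(\theta)=\sum_zK\sum_k\rho_{\tau_k}(y_k-b^2\zeta_k^T\theta)$. A subgradient is
$$S(\theta)=b^2\sum_z\varphi_\theta(z),\qquad\varphi_\theta=K\sum_k\zeta_k\big(1\{y_k<b^2\zeta_k^T\theta\}-\tau_k\big).$$
Let $\iota^T\theta=q^{-1}\sum_{k\le q}\theta_k$. Put $\mu=ES(0)$, $H=\nabla_\theta ES(0)$, $\Sigma=\operatorname{Var}S(0)$ and
$$H_0=\frac{f(x)s_1^p}{\sigma(x)}\operatorname{diag}\Big(f_\varepsilon(c_1),\dots,f_\varepsilon(c_q),\frac{s_1^2}{5}\sum_kf_\varepsilon(c_k)I_p\Big).$$

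**Lemma 1.** *The quantities $\mu,H,\Sigma$ are $O_L(1)$, and $H,\Sigma$ are uniformly positive definite. Moreover, $H=H_0+O_L(b)$, $-\iota^TH_0^{-1}\mu=B(x,s)+O_L(b)$, and*
$$\mathcal M(x,s):=(\iota^TH^{-1}\mu)^2+\iota^TH^{-1}\Sigma H^{-1}\iota=B(x,s)^2+V(x)(3/5)^ps_1^{-p}+O_L(b^2).$$

*Proof.* With $\tilde x=(x^c+bu,\tilde x^d)$,
$$ES(\theta)=b^{-2}\sum_{\tilde x^d}\int K\sum_k\zeta_k\{F_\varepsilon(\tilde c_k)-\tau_k\}f(\tilde x)\,du,\tag{6}$$
where $\sigma(\tilde x)\tilde c_k=g(x)+\sigma(x)c_k+b\nabla g(x)^Tu+b^2\zeta_k^T\theta-g(\tilde x)$.

Set $\theta=0$ and regard $b$ as a real variable near zero. The integral with $d=0$ is $C^4$ in $b$ and vanishes at zero. So does its first derivative, because $\int uW=0$ and $\sum_kc_kf_\varepsilon(c_k)=0$. The other integrals carry a factor $b^2$. Hence $\mu$ is $C^2$ in $b$. The same holds for $H$ and for $\Sigma=b^4\int\varphi_0\varphi_0^Td\nu$, written as integrals in $u$. All these derivatives are Lipschitz in $s$, since $s$ enters only through $K$.

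At $b=0$, we have $H=H_0$. Also $\Sigma$ is block diagonal and positive definite, with upper block $f(x)(3/5)^ps_1^p(\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'})_{k,k'}$. This gives the variance term. For $d=0$,
$$\tilde c_k=c_k\frac{\sigma(x)}{\sigma(\tilde x)}-\frac{b^2u^T\nabla^2g(x)u}{2\sigma(x)}+O(b^3).$$
By symmetry, $\sum_k\{F_\varepsilon(yc_k)-\tau_k\}/f_\varepsilon(c_k)=0$ for every $y$. Thus $d=0$ contributes $B_1s_1^2$ to $-\iota^TH_0^{-1}\mu$ at $b=0$. The terms with $d=1$ contribute $B_2s_2$.

Finally, the substitution $(b,u)\mapsto(-b,-u)$ only reverses the signs of the slope coordinates. So $\mathcal M$ is even in $b$, and Taylor's theorem finishes the proof. □

For a *tilt* $a\in\mathbb R^{q+p}$, let $\theta(s,a)$ be the lexicographically first minimizer of $G(\theta)+a^T\theta$ on $|\theta|\le\ell$. Let $L(x,s)$ be (4) with $x$ in place of $X_i$, summed over the whole sample. Define
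$$Z(x,s)=\iota^T\theta(s,0),\qquad R(x,s,a)=\iota^T\theta(s,a)-L(x,s)+\iota^TH_0^{-1}a.$$

**Lemma 2.** *W.o.p., for all $|a|\le1$, the unrestricted minimizers of $G+a^T\theta$ exist and lie in $|\theta|\le\ell/2$. Simultaneously for $|a|,|a'|\le1$,*
$$R(x,s,a)\prec b,\qquad R(x,s,a)-R(x,s',a')\prec b(|s-s'|+|a-a'|)^{1/2}+b^2.$$
*Also $L(x,s)\prec1$ and $L(x,s)-L(x,s')\prec|s-s'|$. These statements persist if a bounded number of arbitrary points is added.*

*Proof.* Let $\Omega(s,\theta)$ be $S(\theta)-S(0)$ minus its mean. Its summands are $O(b^2)$. Its increments have variance $O(b^2|\theta-\theta'|+b^2\ell|s-s'|^2)$. Bernstein's inequality on a $b^2$-net of the ball gives
$$\Omega(s,\theta)-\Omega(s',\theta')\prec b|\theta-\theta'|^{1/2}+b|s-s'|+b^2.\tag{7}$$
At each net point, the number of observations with $K>0$ and some $|y_k-b^2\zeta_k^T\theta|\le Cb^4$ is Poisson with bounded mean, hence $\prec1$. This extends (7) to the whole ball. It also shows that every subgradient at $\theta$ differs from $S(\theta)$ by $\prec b^2$.

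By (6), $ES(\theta)=\mu+H\theta+O(b^2\ell^2)$. Bernstein's inequality gives $|S(0)|\le\ell^{3/4}$ w.o.p. It also gives the bounds on $L$ and the same increment bound for $S(0)$. Hence $\theta^T(S(\theta)+a)>0$ on $|\theta|=\ell/2$, and convexity proves the first claim. The first-order condition yields
$$\theta(s,a)+H^{-1}\{S(0)+a+\Omega(s,\theta(s,a))\}\prec b^2.$$
Let $\varrho=|s-s'|+|a-a'|$ and $y=|\theta(s,a)-\theta(s',a')|$. Then $y\prec\varrho+by^{1/2}+b^2$, so $y\prec\varrho+b^2$. By (7), the $\Omega$ term is $\prec b$, and its increment is $\prec b\varrho^{1/2}+b^2$.

It remains to consider $\iota^T(H^{-1}-H_0^{-1})(S(0)+a)$ and $\iota^TH_0^{-1}S(0)+L$. Both are $\prec b$, with increments $\prec b\varrho$. For the first, use Lemma 1. The second has mean $O_L(b)$ by Lemma 1. By (5), its variance is $O(b^2)$ and the variance of its increment is $O(b^2|s-s'|^2)$, so Bernstein's inequality applies.

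Each added point changes the subgradients by $O(b^2)$ and $L$ by $O_L(b^2)$, which the bounds absorb. □

Let $\mathcal P$ be the space of polynomials on $\mathbb R^p$ of degree at most three in each variable. For a Poisson process $(U_j)$ of intensity $N$ on $[0,1]^p$, let $T_N$ be the linear functional $P\mapsto\sum_jP(U_j)$ on $\mathcal P$.

**Lemma 3.** *(i) If $U$ is uniform on $[0,1]^p$ and $P\in\mathcal P$, then $|Ee^{\mathrm iP(U)}|\le1-c\min\{1,\|P\|^2\}$. Here $\|\cdot\|$ is a norm modulo constants.*

*(ii) If $\chi$ is a linear functional on $\mathcal P$ with $\chi(1)\in\mathbb Z$, then $d_{TV}(T_N+\chi,T_N)\le C(1+|\chi|)N^{-1/2}$.*

*Proof.* The functionals $P\mapsto\partial_iP(u)$ span $\{\chi:\chi(1)=0\}$. For some $j$, the map from $(u_1,\dots,u_j)$ to the sum of the $j$ evaluation functionals is therefore a submersion at some point. So the sum of $j$ independent uniform evaluations has a law dominating a multiple of Lebesgue measure on a ball in $\{\chi(1)=j\}$. This proves (i) for the $j$th power of the characteristic function, and hence proves (i).

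By convolution, the ball can be made arbitrarily large by increasing $j$. Consequently the laws of $T_1$ and $T_1+\chi$ overlap in mass at least $c$, uniformly for bounded $\chi$ with $\chi(1)\in\{0,\pm1\}$.

We now use the argument of Mineka (1973). With probability $c$, a copy of $T_1$ can be generated as a random functional plus an independent Bernoulli$(1/2)$ multiple of $\chi$. Thus $T_N$ contains a conditionally independent Binomial$(N',1/2)$ multiple of $\chi$, where $N'$ is Binomial$(\lfloor N\rfloor,c)$. A shift by $\chi$ changes its law by at most $CE(1+N')^{-1/2}\le CN^{-1/2}$. A general $\chi$ is a sum of $O(1+|\chi|)$ such shifts. □

The next proof uses the vertex formula of Koenker and Bassett (1978). The small perturbation and the use of Cauchy–Binet follow Portnoy (2012).

**Lemma 4.** *$EZ(x,s)^2=\mathcal M(x,s)+O_L(b^2)+O(b^5)$. For large $n$, the constants depend on $g$ only through a bound on its $C^2$ norm.*

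*Proof.* We first prove a local limit theorem for $S(\theta)$, $|\theta|\le\ell$. Restrict to $d=0$ and to $u$ in a small fixed cube. Take $v$ in a compact interval inside each of the $q+1$ gaps determined by the numbers $\sigma(x)c_k$. By (5), $y^T\varphi_\theta$ is then a polynomial in $\mathcal P$ for each gap. Consecutive polynomials differ by $W(u/s_1)y^T\zeta_k$, so one of them has norm at least $c|y|$ modulo constants. Lemma 3(i) gives
$$|Ee^{\mathrm iy^TS(\theta)}|\le\exp(-c\min\{|y|^2,b^{-4}\}).\tag{8}$$

Add an independent $N(0,n^{-2A}I)$ vector to $S(\theta)$, with $A$ large, and call the resulting density $\pi_\theta$. The $j$th cumulant of $S(\theta)$ is $b^{2j-4}O_L(1)$ for $j\ge2$. Apply Fourier inversion, using Taylor expansion for $|y|\le\ell$ and (8) elsewhere. Uniformly in $y$,
$$\pi_\theta(y)=\{(1+b^2P_1+b^4P_2)\phi_{\operatorname{Var}S(\theta)}\}(y-ES(\theta))+O(b^6).\tag{9}$$
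Here $\phi_\Sigma$ is the $N(0,\Sigma)$ density, and $P_1,P_2$ are polynomials with $O_L(1)$ coefficients.

The density $\pi_\theta$ is bounded, and the perturbation is at most $n^{-A/2}$ w.o.p. Enlarging and shrinking a convex set $\Pi$ of bounded diameter by this amount gives
$$P(S(\theta)\in\Pi)=\int_\Pi\pi_\theta+O(n^{-A/2}).\tag{10}$$

Put $D=p+q$. Almost surely, at every $\theta$ in the ball, the vanishing residuals with positive weight belong to distinct observations and have linearly independent vectors $\zeta$. This holds because the $c_k$ are distinct and the responses have conditional densities. Call $\theta$ a vertex if $D$ such residuals vanish.

When the set of minimizers lies inside the ball, its extreme points are vertices. A vertex with $0\in\operatorname{int}\partial G$ is the unique minimizer. By convexity of $(\iota^T\theta)^2$,
$$\sum_{\text{vertices}}(\iota^T\theta)^21\{0\in\operatorname{int}\partial G(\theta)\}\le Z^2\le\sum_{\text{vertices}}(\iota^T\theta)^21\{0\in\partial G(\theta)\}.$$
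The first inequality holds almost surely and the second w.o.p. The exceptional event is negligible since $Z^2\le\ell^2$.

Consider a vertex with active vectors $\zeta^1,\dots,\zeta^D$ and weights $K_1,\dots,K_D$. There $\partial G$ equals the score of the remaining observations plus a parallelepiped $\Pi$. Its volume is $b^{2D}|\det(\zeta^1,\dots,\zeta^D)|\prod_lK_l$. Parametrized by $[0,1]^D$, its points are $O_L(b^2)$.

Apply the Mecke formula and change variables from the $D$ active responses to $\theta$. The Jacobian is $b^{2D}|\det(\zeta^1,\dots,\zeta^D)|$. By (10), both sums have expectation
$$\int_{|\theta|<\ell}(\iota^T\theta)^2\frac1{D!}\int\det(\zeta^1,\dots,\zeta^D)^2\Big(\frac1{\operatorname{vol}\Pi}\int_{-\Pi}\pi_\theta\Big)d\mathsf m_\theta^{\otimes D}\,d\theta+O(b^6).$$
Here $\mathsf m_\theta$ is the measure on $(u,\tilde x^d,k)$ with density $Kf_\varepsilon(\tilde c_k)f(\tilde x)/\sigma(\tilde x)$.

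Insert (9); its remainder contributes $O(b^5)$. We have $ES(\theta)=\mu+H\theta+O_L(b^2|\theta|^2)$. Both $\operatorname{Var}S(\theta)$ and the density of $\mathsf m_\theta$ differ from their values at zero by $O_L(b^2|\theta|)$. We may therefore replace the average over $-\Pi$ by $\phi_\Sigma(\mu+H\theta)$, and $\mathsf m_\theta$ by $\mathsf m_0$. The $\theta$-integrand changes by $O_L(b^2e^{-c|\theta|^2})$.

By Cauchy–Binet, $D!^{-1}\int\det^2d\mathsf m_0^{\otimes D}=\det\int\zeta\zeta^Td\mathsf m_0=\det H$. What remains is the Gaussian integral for $\mathcal M$, less a negligible tail. Only two derivatives of $g$ enter the bounds used, including the bound on $\mu$. □

Let $\Delta_i=R(X_i,s,0)-R(X_i,s^0,0)$, computed without observation $i$. Define
$$\delta=b|t|^{1/2}+b^2,\qquad\bar\delta=\delta+\sup_{0<\gamma\le1}\gamma^{p/2}\min\{1,b\gamma^{-3/4},\delta\gamma^{-3/2}\}.$$

**Lemma 5.** $\sum_im_iv_i\Delta_i\prec\bar\delta\,\big(\sum_im_iv_i^2\big)^{1/2}$.

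*Proof.* **Step 1: reduction to bounded weights.** Split the sum by category and by the shells $|\varepsilon|\in I_j$, where $I_0=[0,1)$ and $I_j=[2^{j-1},2^j)$. Put $\varpi_j=P(|\varepsilon|\in I_j)$, and fix a small $\epsilon>0$.

W.o.p., every shell with $n\varpi_j<n^\epsilon$ contains at most $n^{2\epsilon}$ points. Since $\max_im_i|\Delta_i|\prec\delta$, these shells together contribute $\prec n^{2\epsilon}\delta\max_im_i|v_i|$.

There are at most $n$ other shells. W.o.p., each contains at least $cn\varpi_j$ points with $m_i=1$. Over these shells, $\sum_j2^j(n\varpi_j)^{1/2}\le C\ell(\sum_im_iv_i^2)^{1/2}$, because indices more than $\log_2n$ below the largest contribute a negligible geometric sum.

Fix such a shell and a category. Let $\xi(z)=2^{-j}m(\tilde x)v$ on that shell and category, and $\xi=0$ elsewhere. Write $\varpi=\varpi_j$. It suffices to prove
$$T:=\sum_i\xi(z_i)\Delta_i\prec\bar\delta(n\varpi)^{1/2}.\tag{11}$$

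**Step 2: moments.** By the Mecke formula, $ET^{2r}$ is a finite sum of terms
$$\int\prod_l\xi(z_l)^{n_l}\;E\prod_lF_l^{n_l}\;\prod_l\nu(dz_l),\qquad\sum_ln_l=2r.\tag{12}$$
Here $z_l=(x_l,v_l)$, and $F_l=R(x_l,s,0)-R(x_l,s^0,0)$ is computed from the process together with all $z_{l'}$, $l'\ne l$. Call $l$ *single* if $n_l=1$. Since $\xi$ is odd in $v$, we may assume that every single $x_l$ is within $Cb$ of another $x_{l'}$.

Fix the locations, and measure distances in units of $b$. Each $x_l$ has two cubic windows, of half-widths $s_1$ and $s_1^0$. In coordinate $i$, their center and faces give five numbers. Let $\gamma_{li}$ be the distance from these five numbers to those of all other locations, capped at one. Put $\gamma_l=\max_i\gamma_{li}$.

Let $\pi(v)$ be the distance from $v$ to the symmetric set $\{\sigma(x_l)c_k\}_{l,k}$, capped at one. A point of the chosen category is *regular* if $\pi(v)>C_0b^2\ell$, with $C_0$ large. By (5), adding a regular point has exactly the effect on $R(x_l,s,\cdot)$ of adding the tilt
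$$b^2W(u/s_1)\sum_k\zeta_k\big(1\{v<\sigma(x_l)c_k\}-\tau_k\big).\tag{13}$$
The same holds for $s^0$. Collect the tilts of all windows in $\mathbf a=(a_l,a_l^0)_l$.

Call a single $l$ *free* if $\pi(v_l)>2C_0b^2\ell$. For free $l$, let $\mathsf A_l$ shift $\mathbf a$ by the tilts of $z_l$ in all windows. Its tilt in its own two windows is the same vector $o_l=O(b^2)$. Let $\mathsf O_l$ subtract $o_l$ from $a_l$ and $a_l^0$.

Define $F_l(\mathbf a)=R(x_l,s,a_l)-R(x_l,s^0,a_l^0)$, with the free points omitted from the sample. Put $\Phi(\mathbf a)=E\prod_lF_l(\mathbf a)^{n_l}$. The expectation in (12) is $(\prod_{l\text{ free}}\mathsf A_l\mathsf O_l)\Phi(0)$. Terms not depending on a free $v_l$ integrate to zero. We may therefore replace each $\mathsf A_l\mathsf O_l$ by
$$\mathsf A_l\mathsf O_l-1=(\mathsf A_l-1)\mathsf O_l+(\mathsf O_l-1).\tag{14}$$
All deterministic tilts used below are $o(1)$ and satisfy $|a_l-a_l^0|\le|t|$. At these tilts, Lemma 2 gives $F_l\prec\delta$.

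**Step 3: smoothing.** Split the regular points of the process at random into a fixed number of i.i.d. Poisson processes. Define the *cost* of a shift as the total variation distance between the total tilt of one such process and its translate by that shift. Costs are subadditive.

Suppose a product of factors built from the $F_l$ by shifts and linear operations is $\prec\beta$ at the tilts concerned. Then a mixed difference of its expectation satisfies
$$|\text{mixed difference}|\le Cn^\epsilon\beta\prod(\text{costs})+O(n^{-A})\quad\text{for every }A.\tag{15}$$
To see this, clip the product at $\pm n^\epsilon\beta$. The error is negligible, because $|\theta|\le\ell$ and $L$ has bounded moments. The clipped product depends on the regular points only through the sum of $\mathbf a$ and their total tilt. Moving each difference onto the law of a separate thinned process proves (15).

A *cell* is the product of a spatial box cut by no window face and an interval of regular $v$ in a fixed compact set. On a cell, every coordinate of (13) belongs to $\mathcal P$ and does not depend on $v$. Moreover, $\nu\ge cb^{-4}du\,dv$ there. After rescaling the box to $[0,1]^p$, the total tilt thus contains an independent linear image of $T_N$, with $N=cb^{-4}\operatorname{vol}(\text{cell})$. Lemma 3(ii) bounds the cost of applying a functional $\chi$ to the polynomials of the cell.

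**Step 4: two shifts.** For $\mathsf A_l$, take a box around $x_l$ with sides $c\gamma_{li}$. Take an interval of length $c\pi(v_l)$ on the same side of every threshold as $v_l$. With $\chi$ equal to evaluation at $x_l$,
$$\operatorname{cost}(\mathsf A_l)\le Cb^2\pi(v_l)^{-1/2}\prod_i\gamma_{li}^{-1/2}.\tag{16}$$

Next, let $\mathsf T_y$ add $yo_l/s_1^2$ to $a_l$ and $yo_l/(s_1^0)^2$ to $a_l^0$, leaving all other tilts unchanged. We claim that, for $y\ge0$,
$$\operatorname{cost}(\mathsf T_y)\le C(1+y/\gamma_l)b^2\gamma_l^{-1/2}.\tag{17}$$
Place the origin at $x_l$ and choose $i$ with $\gamma_{li}=\gamma_l$. There are boundedly many thresholds and faces. We can therefore choose:

- an interval of length $c$ of regular $v$, on the same side as $v_l$ of each $\sigma(x_l)c_k$;
- a cube of side $c$ in the other $p-1$ coordinates, cut by no face and inside the cross-sections of both windows of $x_l$.

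All cells below use these choices and have width $c\gamma_l$ in coordinate $i$.

For such $v$, the polynomial (13) in the window $(x_l,s)$ satisfies $P(w\mathbf e_i)=(1-w^2/s_1^2)(o_l+wo')$ for some vector $o'$. For any $w>0$, define $\chi_\pm P=\mp\partial_iP(\pm w\mathbf e_i)/(4w)$. Then
$$\chi_\pm(1)=0,\qquad(\chi_++\chi_-)P=o_l/s_1^2,$$
and likewise for $s^0$.

If $|s_1-s_1^0|\le\gamma_l/4$, take $w=s_1$. Within $\gamma_l/2$ of each of $\pm w$ in coordinate $i$, place one cell inside both windows of $x_l$ and one outside both. Apply $y\chi_\pm$ to the inner cell and $-y\chi_\pm$ to the outer cell. Every other window contains both cells of a pair or neither, so its tilt is unchanged.

If $|s_1-s_1^0|>\gamma_l/4$, do this separately for $w=s_1$ and $w=s_1^0$, using cells within $\gamma_l/8$ of the face concerned. The second window of $x_l$ then also contains both cells of a pair or neither.

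In both cases the total shift is $\mathsf T_y$. Each cell has volume at least $c\gamma_l$, and the rescaled functionals have norm $O(y/\gamma_l)$. This proves (17).

**Step 5: the second term of (14).** If $\gamma_l^{3/2}\le n^\epsilon b^2$, we use the bound $(\mathsf O_l-1)F_l\prec b^2$ from Lemma 2.

Otherwise, put $J=n^{-\epsilon}\gamma_l^{3/2}b^{-2}\ge1$ and $\mathsf P=J^{-1}\int_0^J\mathsf T_y\,dy$. Insert the identity
$$1=(1-\mathsf P)^{A'}+\sum_{j<A'}(1-\mathsf P)^j\mathsf P.$$
By (17), $1-\mathsf P$ is an average of differences of cost $O(n^{-\epsilon})$. In (15), the first term therefore gains a factor $n^{-A'\epsilon}\le\delta$, for a large fixed $A'$.

In the other terms, $\mathsf P(\mathsf O_l-1)$ acts on $F_l$ alone, and the integral telescopes:
$$\mathsf P(\mathsf O_l-1)R(x_l,s,a)=\frac{s_1^2}{J}\int_{-1}^0\big\{R(x_l,s,a+yo_l)-R(x_l,s,a+(y+J/s_1^2)o_l)\big\}\,dy.$$
By Lemma 2, this is $\prec b^2J^{-1/2}$. It differs from the corresponding expression for $s^0$ by $\prec\delta/J$. In every case, the second term of (14) thus contributes to (15) a factor of at most
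$$n^{C\epsilon}b^2\big(\delta+\min\{1,b\gamma_l^{-3/4},\delta\gamma_l^{-3/2}\}\big)\le n^{C\epsilon}b^2\bar\delta\prod_i\gamma_{li}^{-1/2}.\tag{18}$$

**Step 6: integration.** The first term of (14) contributes $\delta$ times (16). A single index that is not free contributes $\delta$. Conditionally on the location,
$$E[|\xi|\pi^{-1/2}]\le C\varpi,\qquad E[|\xi|1\{\pi\le2C_0b^2\ell\}]\le C\varpi b^2\ell.$$
Indeed, $\pi=1$ on all but finitely many shells, and on those shells $\varpi\ge c$. After integration over $v_l$, each single index therefore contributes at most $\varpi$ times the right side of (18). Every other index contributes $C\varpi\delta^{n_l}$.

Locations with some $\gamma_{li}<n^{-A}$ have volume $O(n^{-A})$ and are negligible for large $A$. Split the rest according to dyadic upper bounds $\bar\gamma_{li}\le2\gamma_{li}$. This gives $O(\ell^C)$ cases.

In coordinate $i$, each single $x_l$ lies within $Cb\bar\gamma_{li}$, in the original units, of one of boundedly many translates of another $x_{l'}$. Draw an arrow from $l$ to $l'$. From each cycle, delete the arrow with the largest $\bar\gamma_{li}$. Integrating along the remaining forest bounds the volume in this coordinate by $C\prod_{l\text{ single}}(b\bar\gamma_{li})^{1/2}$. This cancels the singular factors in (18).

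Up to powers of $n^\epsilon$, each single index now contributes $n\varpi b^{2+p/2}\bar\delta=\sqrt n\,\varpi\bar\delta$. Each other index contributes $n\varpi\delta^{n_l}\le\{\delta(n\varpi)^{1/2}\}^{n_l}$. Hence $ET^{2r}\le n^{C_r\epsilon}\{\bar\delta(n\varpi)^{1/2}\}^{2r}$. Steps 2 to 6 hold for every $r$ and every small $\epsilon$, so Markov's inequality proves (11). □

We now return to the sample of size $n$. Put $w_i=m_iv_i/(\sqrt n\sigma_n)$, so that $\sum_iw_i^2=1$. Define
$$U(s)=\sum_iw_iL_i(s),\qquad Q(s)=n^{-1}\sum_i\{m_iL_i(s)^2-E[m_iL_i(s)^2]\}.$$
Let $\mathcal G$ be generated by all $(X_i,|v_i|)$. Given $\mathcal G$, the signs of the $v_i$ are independent and fair. Each $\Lambda_{ij}$ is the sign of $v_j$ times a $\mathcal G$-measurable number.

We also have $w_i^2\le Cm_i\varepsilon_i^2/\sum_jm_j\varepsilon_j^2$. Given all $(m_j,\varepsilon_j)$, the $X_j$ are independent, with densities bounded near $\mathcal D$. Therefore
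$$E\sum_{i\ne j}w_i^2\Lambda_{ij}[\omega]^2\le C\|\omega\|_2^2,\qquad E\sum_{i\ne j}w_i^2w_j^21\{|X_i^c-X_j^c|\le Cb\}=O(b^p).\tag{19}$$

**Lemma 6.** *For $F=U$ and for $F=b^{-p/2}Q$,*
$$|\nabla F(s^0)|+\sup_{s\in\mathcal S\setminus\{s^0\}}|t|^{-9/8}|F(s)-F(s^0)-\nabla F(s^0)^Tt|=O_p(1).$$
*Moreover, $U$ is tight in $C(\mathcal S)$.*

*Proof.* Let $\mathsf l_i=\beta(X_i)+\sum_{j\ne i}\Lambda_{ij}[\omega]$, with $\omega$ supported in a fixed cube. Put $\|\mathsf l\|=\|m\beta\|_\infty+\|\omega\|_4$. We claim that
$$E\Big(\sum_iw_i\mathsf l_i\Big)^2\le C\|\mathsf l\|^2,\qquad\operatorname{Var}\Big(n^{-1}\sum_im_i\mathsf l_i\mathsf l_i'\Big)\le Cb^p\|\mathsf l\|^2\|\mathsf l'\|^2.\tag{20}$$
The first bound follows from (19) and the orthogonality of products of signs.

For the second, deleting observation $j$ changes the unnormalized sum by
$$m_j\mathsf l_j\mathsf l_j'+\sum_{i\ne j}m_i(\Lambda_{ij}\tilde{\mathsf l}_i'+\Lambda_{ij}'\tilde{\mathsf l}_i+\Lambda_{ij}\Lambda_{ij}'),$$
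where a tilde indicates the omission of $j$. Given observations $i$ and $j$, Rosenthal's inequality bounds the $L^4$ norm of $m_i\tilde{\mathsf l}_i$ by $C\|\mathsf l\|$. The number of nonzero terms has conditional $L^2$ norm $O(b^{-4})$. By Cauchy–Schwarz, the change has second moment at most $Cb^{-4}\|\mathsf l\|^2\|\mathsf l'\|^2$. The Efron–Stein inequality gives (20), since $n^{-1}b^{-4}=b^p$.

The derivative $\dot\omega_{s_1}=\partial_{s_1}\omega_{s_1}$ is bounded, and $\|\dot\omega_{s_1}-\dot\omega_{s_1^0}\|_4\le C|t_1|^{1/4}$. Each $F$ is a polynomial in $s_2$ of degree at most two, with absolutely continuous coefficients $a(s_1)$. By (20), $a$ and $a'$ are bounded in $L^2$, and $\|a'(s_1^0+y)-a'(s_1^0)\|_2\le C|y|^{1/4}$. Now
$$\sup_{t_1\ne0}\frac{|a(s_1)-a(s_1^0)-a'(s_1^0)t_1|}{|t_1|^{9/8}}\le\int\frac{|a'(s_1^0+y)-a'(s_1^0)|}{|y|^{9/8}}\,dy,$$
and the right side has bounded expectation. Tightness follows from the bounds on $a(s_1^0)$ and $E\int(a')^2$. □

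**Lemma 7.** *Suppose $E\varepsilon^2=\infty$. Fix a bounded $\beta$ and a bounded, compactly supported $\omega$. Let $\mathcal N$ be an independent standard normal variable. The conditional laws given $\mathcal G$ of*
$$\sum_iw_i\mathsf l_i\qquad\text{and}\qquad\sum_iw_i\beta(X_i)+\|\omega\|_2\Big(\sum_iw_i^2V(X_i)\Big)^{1/2}\mathcal N$$
*have bounded Lipschitz distance $o_p(1)$.*

*Proof.* Since $\sigma_n\to_p\infty$, choose constants $y_n\to\infty$ with $y_n/\sigma_n\to_p0$. Let $I=\{i:|\varepsilon_i|>y_n\}$. Then $\sum_{i\notin I}w_i^2\to_p0$. Bernstein's inequality gives, uniformly over $i$ with $m_i=1$,
$$\sum_{j\in I,\,j\ne i}\Lambda_{ij}^2=o_p(1),\qquad\sum_{j\notin I,\,j\ne i}\Lambda_{ij}^2=V(X_i)\|\omega\|_2^2+o_p(1).$$
Taking conditional second moments shows that
$$\sum_iw_i\mathsf l_i=\sum_{i\in I}w_i\beta(X_i)+\sum_{j\notin I}C_j+o_p(1),\qquad C_j=\sum_{i\in I}w_i\Lambda_{ij}.$$
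Given $\mathcal G$ and the signs in $I$, the $C_j$ are independent and symmetric, with known absolute values.

Write $\sum_jC_j^2=\sum_{i,i'\in I}w_iw_{i'}c_{ii'}$. The coefficients $c_{ii'}$ are $\mathcal G$-measurable and uniformly $O_p(1)$. They vanish unless $|X_i^c-X_{i'}^c|\le Cb$. By (19), the off-diagonal part has conditional variance $O_p(b^p)$. Hence
$$\sum_jC_j^2=\|\omega\|_2^2\sum_iw_i^2V(X_i)+o_p(1).$$
Also $E[\sum_jC_j^4\mid\mathcal G]\le3\sum_j(\sum_iw_i^2\Lambda_{ij}^2)^2=O_p(b^4)$. Lyapunov's theorem, applied conditionally, completes the proof. □

## Appendix B Proofs

*Proof of Proposition 1.* Let $Z_i(s)$ be $Z(X_i,s)$ computed without observation $i$. Apply Lemma 2, the Mecke formula and a union bound, and recall that $\sum_kc_k=0$. W.o.p., for all $i$ with $m_i=1$ and all $s\in\mathcal S_n\cup\{s^0\}$,
$$\hat g_{-i}(X_i)-g(X_i)=b^2Z_i(s),\qquad|Z_i(s)-L_i(s)|\le n^\epsilon b.$$
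This transfers to the sample of size $n$. □

*Proof of Proposition 2.* Write $[F]=F(s)-F(s^0)$. On the event just described,
$$b^{-4}[CV]=n^{-1}\sum_im_i[L_i^2]+n^{-1}\sum_im_i[Z_i^2-L_i^2]-2r_n[U]-\frac2{nb^2}\sum_im_iv_i\Delta_i.$$
The last term is $\prec r_n\bar\delta$ by Lemma 5.

By Lemma 2, $m_i[Z_i^2-L_i^2]\prec\delta$. In the Poisson sample, group these terms by the $O(b^{-p})$ cubes of side $b$ that cover $\mathcal D$. Each cube sum has $L^{2r}$ norm at most $n^\epsilon b^{-4}\delta$, for any fixed $r$ and $\epsilon$. The cubes fall into boundedly many classes within which the sums are independent. By Rosenthal's inequality, the second term differs from its Poisson mean by $\prec b^{p/2}\delta$.

The Poisson and fixed-sample means of the first term differ by $O_L(1/n)$. With $\bar M(s)=E[m(X)\mathcal M(X,s)]$, Lemma 4 therefore gives
$$b^{-4}[CV]=[\bar M+Q-2r_nU]+O(b^2|t|+b^5)+\mathrm{Rem},\qquad\mathrm{Rem}\prec b^{p/2}\delta+r_n\bar\delta.\tag{21}$$
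This holds simultaneously on $\mathcal S_n$. By Lemma 1, $[\bar M]=[M]+O(b^2|t|)$.

For some $c>0$ we have $b^2\le b^{2c}r_*$, so $\delta\le Cb^c(r_*+|t|)$. Bounding the minimum in $\bar\delta$ by a weighted geometric mean gives
$$\bar\delta-\delta\le\begin{cases}b^{2/3},&p=1,\\ b^{2/3}\delta^{1/3},&p=2,\\ \delta,&p\ge3.\end{cases}$$
In every case $\bar\delta\le Cb^{c'}(r_*+|t|)$ for some $c'>0$. So all errors in (21) are $o_p(1)(r_n+r_*)(r_*+|t|)$. Since $1/\sigma_n=O_p(1)$, Lemma 6 gives the expansion with
$$\Xi_n=\nabla U(s^0)-\nabla Q(s^0)/(2r_n)=O_p(1).$$

It remains to bound $|\Xi_n|$ from below. If $E\varepsilon^2=\infty$, then $\nabla Q(s^0)/r_n\to_p0$. Apply Lemma 7 with $\beta=2s_1^0mB_1$ and $\omega=\dot\omega_{s_1^0}$. The first coordinate of $\Xi_n$ has, asymptotically, a conditionally independent normal component whose variance is bounded away from zero. Hence $1/|\Xi_n|=O_p(1)$.

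If $E\varepsilon^2<\infty$, use the second coordinate. Up to a $\mathcal G$-measurable term, $\sqrt n\sigma_n\Xi_{n,2}$ equals
$$\sum_j\Big\{m_jv_jB_2(X_j)-b^2\sum_{i\ne j}m_iB_2(X_i)\Lambda_{ij}[\omega_{s_1^0}]\Big\}.$$
Given $\mathcal G$, this is a sum of fixed coefficients times independent signs. With probability tending to one, the second term in braces is bounded by a constant for all $j$. Since $A_{22}>0$ and $\varepsilon$ is unbounded, at least $cn$ coefficients then exceed one in absolute value, with probability tending to one.

By Erdős (1945), a random signed sum with $N$ such coefficients lies in any open interval of length two with probability at most $CN^{-1/2}$. On this event, $P(|\Xi_{n,2}|\le y\mid\mathcal G)\le C(y\sigma_n+n^{-1/2})$. Since $\sigma_n=O_p(1)$, the claim follows. □

*Proof of Theorem 1.* Put $\hat t=\hat s-s^0$ and $\bar r=\min\{1,r_n\}$. Note that $D_n\asymp|\hat t|$, and that $M(s)-M(s^0)\asymp|t|^2$ on $\mathcal S$.

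Compare $\hat s$ with the grid point nearest $s^0$. Proposition 2 gives
$$c|\hat t|^2\le O_p(r_n+r_*)(|\hat t|+r_*).$$
Thus $|\hat t|=O_p(r_n+r_*)=O_p(r_n+e_n)$. Since $\mathcal S$ is bounded, the upper bound follows.

The lower bound is immediate on $\{r_n\le e_n\}$. On the complement, $r_*=O_p(\bar r)$. Suppose there that $|\hat t|\le\epsilon^2\bar r$, for a small fixed $\epsilon$. Compare $\hat s$ with the grid point nearest $s^0+\epsilon\bar r\,\Xi_n/|\Xi_n|$, and divide by $r_n\bar r$. Proposition 2 yields
$$0\le C\epsilon^2-2(\epsilon-\epsilon^2)|\Xi_n|+O_p(1)\epsilon^{9/8}+o_p(1),$$
where the $O_p(1)$ term does not depend on $\epsilon$. Hence $|\Xi_n|\le O_p(1)\epsilon^{1/8}+o_p(1)$. Since $1/|\Xi_n|=O_p(1)$, the upper limit of the probability of this event tends to zero with $\epsilon$. □

*Proof of Corollary 1.* We have $r_n\asymp n^{-1/\alpha_p}(\sum_im_i\varepsilon_i^2)^{1/2}$. Part (i) follows from Theorem 1 and the law of large numbers.

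For $\alpha<2$, $\sum_im_i\varepsilon_i^2=O_p(n^{2/\alpha})$ if and only if $y^\alpha P(|\varepsilon|>y)=O(1)$. Necessity follows by considering $\max_im_i|\varepsilon_i|$. Sufficiency follows by truncating at a large multiple of $n^{1/\alpha}$ and using Markov's inequality. The same argument applies with $o_p$ and $o$.

Part (iii) now follows because $e_n\to0$. For (ii), the condition $\alpha<1+4/p$ allows us to choose $\eta$ with $e_n=o(n^{1/\alpha-1/\alpha_p})$. □

*Proof of Theorem 2.* By the Poisson limit theorem, the points $(\varepsilon_i/a_n,X_i)$ with first coordinate outside $[-\epsilon,\epsilon]$ converge in law to the corresponding points $(\varsigma_i\Gamma_i^{-1/\alpha},X_i)$. By Karamata's theorem,
$$\limsup_nna_n^{-2}E[\varepsilon^21\{|\varepsilon|\le\epsilon a_n\}]\le C\epsilon^{2-\alpha}.$$
Using symmetry and letting $\epsilon\to0$, we obtain
$$\Big(a_n^{-1}\sum_im_iv_iB_1(X_i),\ a_n^{-1}\sum_im_iv_iB_2(X_i),\ a_n^{-2}\sum_im_iv_i^2V(X_i)\Big)\xrightarrow{d}(\Upsilon_1,\Upsilon_2,\Upsilon_3).$$
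In particular, the $\mathcal G$-measurable ratio $r_n/\kappa_n=\sqrt n\sigma_n/a_n$ is tight. Lemmas 6 and 7 and the Cramér–Wold device give
$$(r_n/\kappa_n)U\xrightarrow{d}\mathbb U\ \text{ in }C(\mathcal S),\qquad(r_n/\kappa_n)\Xi_n\xrightarrow{d}\nabla\mathbb U(s^0).$$

In (i), choose $\eta$ so that $r_*=o(\kappa_n)$. Theorem 1 gives $\hat t=O_p(\kappa_n)$. For grid points $t=\kappa_ny$ with $y$ bounded, Proposition 2 gives, uniformly,
$$b^{-4}\kappa_n^{-2}[CV]=\tfrac12y^T\nabla^2M(s^0)y-2(r_n/\kappa_n)\Xi_n^Ty+o_p(1).$$
Minimizing this quadratic proves (i).

In (ii), (21) gives $b^{-4}\kappa_n^{-1}[CV]=[M/\kappa_n-2(r_n/\kappa_n)U]+o_p(1)$ uniformly on $\mathcal S_n$. It suffices to show that the limit has a unique minimizer.

For fixed $s_1$, the limit is strictly convex in $s_2$ if $\kappa<\infty$. If $\kappa=\infty$, it is linear in $s_2$ with slope $-2\Upsilon_2$. This slope is a nondegenerate stable variable, so it is almost surely nonzero. Thus the minimizing $s_2$ is unique.

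Given $(\Upsilon_1,\Upsilon_2,\Upsilon_3)$, the minimum over $s_2$ is a continuous Gaussian process in $s_1$ whose increments have positive variance. Such a process almost surely attains its minimum at only one point (Kim and Pollard, 1990, Lemma 2.6). □

*Proof of Proposition 3.* Let $X^c$ be uniform on $[-1,7]^p$ and $X^d$ an independent Bernoulli$(1/2)$ variable. Take $\mathcal D=[0,2\pi]^p$, $\sigma=1$ and, for a positive integer $j$,
$$g(x)=(x^d-\tfrac12)(1+x_1^2)+j^{-2}\cos(jx_2),$$
where $x_1,x_2$ are the first two coordinates of $x^c$. Then $B_1=(2x^d-1-\cos jx_2)/10$. The function $B_2=E\psi(\varepsilon-(2x^d-1)(1+x_1^2))$ has the sign of $1-2x^d$ and does not depend on $x_2$. So Assumption 4 holds. The function $M$ does not depend on $j$, and the $C^2$ norm of $g$ is bounded in $j$.

Expand (6) in $b$. To second order, the fourth derivative of $g$ enters only through the quartic Taylor term in $\mu$, and the third derivative is $O(j)$. Therefore
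$$-\iota^TH^{-1}\mu=B+b^2\{cj^2s_1^4\cos jx_2+O_L(j)\}+o(b^2),$$
with $c>0$ and the last remainder small in Lipschitz norm. The variance part of $\mathcal M$ equals its limit plus $O_L(b^2)$, with a constant free of $j$ for large $n$. Squaring and integrating gives
$$\bar M=M-c'b^2j^2s_1^6+O_L(jb^2),\qquad c'>0.$$

For $p\ge5$ and $|t|\le4b^2$, we have $r_n=O_p(b^{5/2})$ and $\bar\delta=O(b^2)$. By (21) and Lemmas 4 and 6, uniformly over these grid points,
$$b^{-4}[CV]=-c''j^2b^2t_1+O(jb^4)+o_p(b^4).$$
Here $c''>0$ and the constant in $O(jb^4)$ do not depend on $j$. Fix $j$ large. With probability tending to one, the grid point nearest $s^0+(3b^2,0)$ has a smaller criterion value than every grid point with $|t|\le b^2$. □
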